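# Towards a Classification of the Surfaces Learned by the Simple Bayesian Classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Trained on the whole unit square, the simple Bayesian classifier learns the diagonal without error, although its independence assumption fails. We ask what takes the place of the diagonal in higher dimensions. For each dimension $d$ we construct a surface that Bayes learns exactly, using the $(d-1)$st convolution root of the logistic distribution. Up to recoding of feature values and irrelevant features, it is the only such surface among graphs of continuous functions without flat parts. In contrast, the memory-based system PEBLS learns every strictly increasing continuous function. We also prove a uniqueness theorem for any number of classes. Finally, we consider finite grids. If the class frequencies attached to the values of each feature leave no gap longer than $\delta$, then every concept that Bayes learns is within $O(1/\log(1/\delta))$ of our surface. This rate is optimal for every $d\ge3$.

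## 1 INTRODUCTION

The simple Bayesian classifier often predicts well where its assumptions are false. One way to understand this is to remove sampling error altogether: train the classifier on every instance of a domain, and ask which concepts it reproduces.

Rachlin, Kasif, Salzberg, and Aha (1994) used this test to compare Bayes with PEBLS, a nearest neighbor system. They proved that PEBLS learns any concept on a two-dimensional grid that lies under the graph of a function. For Bayes they noticed something curious. On the unit square it fails on the lines $y=ax$, $a>0$, with the single exception of $y=x$. Is this exception an accident of the plane? Are there others, and what do they look like with three or more features?

We show that the diagonal is the first member of a rigid family:

- Bayes learns no hyperplane that involves three or more features, but in each dimension it learns a particular curved surface (Section 3).
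- This surface is unique, provided that one feature can give every strength of evidence and the other features have no gaps in theirs. There is a corresponding theorem for $k$ classes (Section 4).
- On finite grids, learnable concepts with small gaps exist and must approach the same surface. We determine the optimal rate (Section 5).

## 2 DESCRIPTIONS AND RELATED WORK

Throughout, there are $d\ge2$ independent features $x_1,\dots,x_d$, as on a uniform grid or cube. A concept is an event $A$, with complement $B$ and probability $p\in(0,1)$. Both classifiers are built from the statistics $q_i=P(A\mid x_i)$.

PEBLS uses the modified value difference metric (Stanfill & Waltz, 1986; Cost & Salzberg, 1993). This puts values $v,v'$ of feature $i$ at distance $2|q_i(v)-q_i(v')|$, and sums over features. PEBLS learns $A$ in the limit if instances at distance zero have the same class. We call the support of the distribution of $q_i$ the *range* of feature $i$. It is the closed subset of $[0,1]$ on which PEBLS lays out the values of that feature.

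To describe Bayes, let $\sigma(s)=1/(1+e^{-s})$ and put

$$\ell=\sigma^{-1}(p),\qquad L_i=\sigma^{-1}(q_i),\qquad Z_i=L_i-\ell,\qquad W_i=\sum_{j\ne i}Z_j .$$

Bayes classifies by the sign of

$$S=\ell+\sum_j Z_j=L_i+W_i .$$

Infinite values are allowed. Opposite infinities almost never meet, since such an instance would belong to both classes. We say that Bayes *learns* $A$ if, almost surely, $S\ge0$ on $A$ and $S\le0$ on $B$. Thus our negative results hold however ties are broken. Our constructions will have no ties.

Domingos and Pazzani (1997) proved that Bayes learns conjunctions and disjunctions, and showed that it fails on some $m$-of-$n$ concepts. Zhang, Ling, and Zhao (2000) gave necessary and sufficient conditions for learning a linearly separable Boolean function under uniform sampling, and Zhang and Ling (2001) studied nominal features. Jaeger (2003) distinguished what Bayes can represent from what it learns. He, Sandomirskiy, and Tamuz (2021) studied the posteriors generated by independent signals, with the diagonal as a basic example, but their concern was maximal informativeness. To our knowledge, none of this work identifies the learnable surfaces or proves a uniqueness theorem for them.

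Several of our tools are classical. If independent standard Gumbel variables are added to numbers $y_1,\dots,y_k$, then the $c$th sum is largest with probability $e^{y_c}/\sum_a e^{y_a}$. This *Gumbel choice formula* and its converses are due to work in choice theory (McFadden, 1974; Yellott, 1977). The Gumbel and logistic laws are infinitely divisible (Steutel & van Harn, 2004). The Gumbel roots used below are, up to a shift, the Sum-of-Gamma distributions that Niepert, Minervini, and Franceschi (2021) employ for gradient estimation. Logarithmic rates are familiar from deconvolution with very smooth noise (Fan, 1991).

We will repeatedly use one standard fact. A finite signed measure whose Fourier transform decays exponentially has a real-analytic density. If such a measure vanishes on an open interval, it is zero.

## 3 ARTIFICIAL CONCEPTS

In this section the instances are uniform on $(0,1)^d$. We first rule out the obvious generalization of the diagonal, and then give one that works.

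### 3.1 HYPERPLANES IN A HYPERCUBE

**Theorem 1** *Bayes learns a half-space that splits the cube if and only if its boundary has the form $x_i=\text{constant}$, $x_i=x_j$, or $x_i+x_j=1$.*

**Proof:** A feature with weight zero has $Z_i=0$ and can be discarded. After reflections, the remaining $m$ weights $w_i$ are positive. If $m=1$, then $q_1$ is the indicator of $A$, and Bayes learns $A$. If $A=\{x_1+x_2>1\}$, then $q_i=x_i$ and $p=1/2$, and again Bayes learns $A$.

Conversely, suppose that $m\ge2$ and Bayes learns $A$. Let $a$ be a point of the hyperplane inside the cube. Each $q_i$ is a rescaled distribution function of a sum of independent uniform variables. It is therefore continuous and piecewise polynomial, and near $a_i$ it is strictly increasing with values in $(0,1)$. By continuity, $S=0$ on the hyperplane near $a$.

If $m=2$, then $q_1=1-y$ and $q_2=1-x$ at a point $(x,y)$ of the line. The equation $S=0$ becomes

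$$(1-2p)\,xy=(1-p)(x+y-1).$$

Along the line $y$ is a nonconstant affine function of $x$. The coefficient of $x^2$ gives $p=1/2$, and hence $x+y=1$.

If $m\ge3$, let $e_i(s)=L_i(a_i+s/w_i)-L_i(a_i)$. For small $s,t$ we have $e_1(s)+e_2(t)+e_3(-s-t)=0$. Setting each variable to zero in turn gives $e_1(s)=e_2(s)=-e_3(-s)$. Hence $e_1(s+t)=e_1(s)+e_1(t)$, and $e_1$ is linear near zero, with positive slope. On some interval, then, $\sigma$ of a nonconstant affine function equals a polynomial. By analyticity they agree on the whole line. This is impossible, since a bounded polynomial is constant. □

### 3.2 A SURFACE THAT BAYES LEARNS

Let $\alpha=1/(d-1)$, and let $G_1,G_2,\dots$ be independent Gamma variables with shape $\alpha$ and scale 1. Define

$$Y=\sum_{n\ge1}\frac{G_n-\alpha}{n},\qquad Z=Y-Y',$$

where $Y'$ is an independent copy of $Y$. By the product formula for the Gamma function, a sum of $d-1$ independent copies of $Y$ has characteristic function $e^{-\mathrm i\gamma t}\Gamma(1-\mathrm it)$, where $\gamma$ is Euler's constant. Such a sum is a shifted Gumbel variable. The characteristic function of $Z$ is

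$$\varphi(t)=\Lambda(t)^{\alpha},\qquad \Lambda(t)=\frac{\pi t}{\sinh \pi t}.$$

Here $\Lambda$ is the characteristic function of the logistic law $\lambda$, whose distribution function is $\sigma$. Thus a sum of $d-1$ independent copies of $Z$ is logistic.

Both $Y$ and $Z$ have exponentially decaying characteristic functions, so both have analytic densities and full support. The density $\rho$ of $Z$ is even and bounded, with bounded derivative. It is also strictly positive, because the independent summand $G_1-G_1'$ has a density bounded below on compact sets.

Write $F_d$ for the distribution function of $Z$ and $Q_d$ for its inverse. The *logistic concept* is

$$A_d=\Big\{x\in(0,1)^d:\ Q_d(x_1)+\dots+Q_d(x_d)>0\Big\}.$$

**Theorem 2** *Bayes learns $A_d$.*

**Proof:** The variables $Q_d(x_j)$ are independent copies of $Z$, so any $d-1$ of them have a logistic sum. Hence $q_i=\sigma(Q_d(x_i))$. By symmetry $p=1/2$, and therefore $S=\sum_i Q_d(x_i)$. □

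For $d=2$ we have $F_2=\sigma$, and $A_2$ is the triangle $x_1+x_2>1$. So the diagonal is the planar case of this construction.

## 4 ANALYSIS

We now turn to uniqueness, and consider three questions:

- What does perfect accuracy imply about the evidence supplied by each feature?
- Which concepts separated by a continuous function can Bayes learn?
- What happens with more than two classes?

### 4.1 BAYES LEARNING IMPLIES LOGISTIC EVIDENCE

**Lemma 1** *Suppose that Bayes learns $A$. For every real $s$ such that $\sigma(s)$ is in the range of feature $i$,*

$$P(-W_i<s)\le\sigma(s)\le P(-W_i\le s).\tag{1}$$

*If the range is $[\sigma(a),\sigma(b)]$, where $-\infty\le a<b\le\infty$, then the law of $W_i$ agrees with $\lambda$ on $(-b,-a)$.*

**Proof:** Condition the inclusions $\{S>0\}\subseteq A\subseteq\{S\ge0\}$ on $x_i$. Since $W_i$ is independent of $x_i$, this gives (1) for almost every finite value $s$ of $L_i$. The left side of (1) is lower semicontinuous in $s$ and the right side is upper semicontinuous, so (1) extends to the support. If it holds throughout $(a,b)$, then taking right limits gives $P(-W_i\le s)=\sigma(s)$ there. Finally, $\lambda$ is symmetric. □

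We also need an identity that will determine the prior. We have

$$\sigma(\ell+z)+\sigma(\ell-z)=1+\frac{\sinh\ell}{\cosh\ell+\cosh z}.$$

Since $Z$ is symmetric, it follows that

$$\sigma(\ell)-E\,\sigma(\ell+Z)=\frac{\sinh\ell}{2}\;E\left[\frac1{\cosh\ell+1}-\frac1{\cosh\ell+\cosh Z}\right].\tag{2}$$

The last expectation is positive and continuous in $\ell$.

Call a feature *informative* if its range has more than one point. An uninformative feature has $Z_i=0$.

**Theorem 3** *Suppose that Bayes learns $A$, that the range of every feature is an interval or a point, and that at least one range is $[0,1]$. Let $m$ be the number of informative features. Then $m\ge2$ and $p=1/2$. For the informative features, the variables $u_i=F_m(L_i)$ are independent and uniform, and $A=\{u\in A_m\}$ almost surely.*

**Proof:** Let feature 1 have range $[0,1]$. By Lemma 1, $W_1$ is logistic. Hence all other $L_j$ are almost surely finite, and at least one is nonconstant. Fix an informative feature $j\ne1$, with range $[\sigma(a),\sigma(b)]$. The main step is to show that $L_j$ and $L_1$ have the same law.

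Let $\mu_1,\mu_j,\omega$ be the laws of $L_1,L_j,W_j$, restricted to $\mathbb R$. Computing the law of $S$ on $\mathbb R$ in two ways gives $\mu_1*\lambda=\mu_j*\omega$. With $\nu=\omega-\lambda$, this reads

$$\mu_j*\nu=(\mu_1-\mu_j)*\lambda.\tag{3}$$

The right side has an analytic density $g$, with $|\hat g|\le2\Lambda$. The function $g$ and all its derivatives are integrable and vanish at infinity, because the same is true of $\sigma'$.

Suppose that $g\not\equiv0$, and let $n$ be the least integer with $g^{(n)}(0)\ne0$. By Lemma 1, $\nu=\nu_++\nu_-$, where $\nu_+$ is carried by $[-a,\infty)$ and $\nu_-$ by $(-\infty,-b]$. (If an endpoint is infinite, the corresponding part is zero.) Since $\mu_j$ is carried by $[a,b]$, the measures $\mu_j*\nu_+$ and $\mu_j*\nu_-$ are carried by $[0,\infty)$ and $(-\infty,0]$, respectively.

It follows from (3) that $\mu_j*\nu_+$ consists of the density $g$ on $(0,\infty)$ and a possible atom of signed mass $\kappa$ at zero. Integration by parts gives, as $|t|\to\infty$,

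$$\hat\mu_j(t)\,\hat\nu_+(t)=\kappa+\int_0^\infty e^{\mathrm itx}g(x)\,dx=\kappa+g^{(n)}(0)\,(\mathrm i/t)^{n+1}+o(|t|^{-n-1}).$$

Now $\hat\nu_+$ is bounded. So, whether or not $\kappa=0$, there is $c>0$ with $|\hat\mu_j(t)|\ge c|t|^{-n-1}$ for all large $|t|$. By (3), $\hat\nu=\hat g/\hat\mu_j$ then decays exponentially. As $\nu$ vanishes on an open interval, $\nu=0$. But then $g\equiv0$, a contradiction.

Thus $g\equiv0$. Since $\Lambda$ has no zeros, (3) gives $\mu_1=\mu_j$. In particular $L_1$ is almost surely finite, and all informative $Z_i$ have the same characteristic function $\psi$.

Because $W_1$ is logistic, $\psi^{m-1}=\Lambda$. Continuity and $\psi(0)=1$ force $\psi=\Lambda^{1/(m-1)}$, so each informative $Z_i$ has distribution function $F_m$. Next, $p=Eq_1$ says that $\sigma(\ell)=E\sigma(\ell+Z_1)$, and (2), applied in dimension $m$, gives $\ell=0$. Therefore the $u_i$ are uniform and $S=\sum_iQ_m(u_i)$. This sum is almost surely nonzero, so its sign determines the class. □

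Note that we assumed neither equal class frequencies nor any symmetry between the features. Both are forced.

### 4.2 BAYES LEARNING FUNCTIONS

We can now treat concepts lying under a graph. A function has *no flat parts* if all its level sets have measure zero, as is true of every nonconstant analytic function. A *recoding* is a continuous map $u:(0,1)\to[0,1]$ that preserves the uniform distribution.

**Theorem 4** *Let $f:(0,1)^{d-1}\to[0,1]$ be continuous with no flat parts, and let $A=\{x_d<f(x_1,\dots,x_{d-1})\}$ in the uniform cube. Then Bayes learns $A$ if and only if*

$$f=F_m\Big(\sum_{j\in J}Q_m\big(u_j(x_j)\big)\Big)\quad\text{almost everywhere}\tag{4}$$

*for some nonempty $J\subseteq\{1,\dots,d-1\}$ and recodings $u_j$, where $m=|J|+1$.*

*If such an $f$ extends continuously to the closed cube, then $|J|=1$. If it is a polynomial, then $f=x_j$ or $f=1-x_j$.*

**Proof:** Since $Q_m(1-x)=-Q_m(x)$, equation (4) says that $A$ is the concept $A_m$ in the coordinates $u_j$ and $1-x_d$. Bayes learns it by Theorem 2.

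Conversely, suppose that Bayes learns $A$. For $j<d$, the function $q_j$ is the integral of $f$ over the other coordinates. It is continuous, so its range is an interval or a point. The function $q_d(y)=P(f>y)$ is continuous because $f$ has no flat parts, and it decreases from 1 to 0. Thus Theorem 3 applies, and the maps $u_j=F_m(L_j)$ are recodings. As $u_d$ is nonincreasing, it equals $1-x_d$. This gives (4).

Now let $f$ be continuous on the closed cube. Then each $u_j$ extends to a continuous map of $[0,1]$ onto itself, and (4) holds at every point where all $u_j$ lie in $(0,1)$. Suppose that $J$ contains two indices, say 1 and 2. Choose $a,b$ with $u_1(a)=0$ and $u_2(b)=1$, and fix the other coordinates so that their recodings equal $1/2$.

A recoding is constant on no interval. So $Q_m(u_1)$ takes all sufficiently negative values in each neighborhood of $a$, and $Q_m(u_2)$ takes all sufficiently large values in each neighborhood of $b$. By (4), $f$ takes every value in $(0,1)$ arbitrarily near one point, contradicting continuity. Hence $J=\{j\}$ and $f=u_j(x_j)$.

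Finally, a polynomial recoding has $|u'|\ge1$ everywhere, since otherwise it would map some interval into a shorter one. It is therefore monotone, and so equals $x$ or $1-x$. □

The contrast with PEBLS is sharp. Let $f$ be any continuous function that is strictly increasing in each variable. Then $q_1,\dots,q_{d-1}$ are injective, and so is $q_d$ wherever $0<q_d<1$. Hence PEBLS learns every such $f$. Bayes learns exactly one, namely $F_d\big(\sum_{j<d}Q_d(x_j)\big)$.

The hypothesis on flat parts cannot be dropped. For $0<c<1/2$, direct substitution shows that Bayes also learns the clipped diagonal $f(x)=\min(\max(x,c),1-c)$.

### 4.3 MORE THAN TWO CLASSES

Suppose that each instance has one of $k\ge2$ labels, with positive probabilities $p_1,\dots,p_k$. Now $q_i=(q_{i,1},\dots,q_{i,k})$ is the vector of class probabilities given $x_i$, and the range of a feature is a subset of the probability simplex. Bayes learns the labeling if the true class almost surely maximizes $p_c^{1-d}\prod_iq_{i,c}$.

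**Theorem 5** *For all $d,k\ge2$ there is a labeling of independent features that Bayes learns and in which every range is the whole simplex. In every such labeling:*

1. *the classes are equally likely;*
2. *each $q_i$ is distributed as $\big(e^{Y_c}/\sum_ae^{Y_a}\big)_{c\le k}$, where $Y_1,\dots,Y_k$ are independent copies of $Y$;*
3. *the class is almost surely the unique maximizer of $\prod_iq_{i,c}$.*

Thus the labeling is unique once each feature value is replaced by the point at which PEBLS puts it.

**Proof:** For existence, let $x_i=(Y_{i,1},\dots,Y_{i,k})$ consist of independent copies of $Y$, and choose the class that maximizes $\sum_iY_{i,c}$. By the Gumbel choice formula, $q_{i,c}$ is proportional to $e^{Y_{i,c}}$. The classes are equally likely, so Bayes reproduces the labels. The ranges are full because $Y$ has full support.

For uniqueness, fix $i$ and put $V_c=p_c^{1-d}\prod_{j\ne i}q_{j,c}$. As in Lemma 1, conditioning and semicontinuity give, for every point $s$ of the simplex,

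$$P(s_cV_c>s_aV_a\text{ for all }a\ne c)\le s_c\le P(s_cV_c\ge s_aV_a\text{ for all }a).\tag{5}$$

The coordinate of $V$ belonging to the true class is almost surely positive. So for interior $s$ the right side of (5) is at most $P(V_c>0)$. Letting $s_c\to1$, and varying $i$ and $c$, we see that every $q_{j,c}$ is almost surely positive.

Define the random vectors

$$\mathbf Z_j=\Big(\log\frac{q_{j,a}}{q_{j,k}}-\log\frac{p_a}{p_k}\Big)_{a<k}.$$

In (5) take $c=k$ and $r_a=\log(s_k/s_a)$. Taking right limits shows that $\sum_{j\ne i}\mathbf Z_j$ has joint distribution function $(1+\sum_{a<k}e^{-r_a})^{-1}$. By the Gumbel choice formula, this is the distribution of a sum of $d-1$ independent copies of $(Y_a-Y_k)_{a<k}$. The characteristic function $\psi$ of that vector has no zeros, since that of $Y$ has none.

The characteristic functions $\psi_j$ of the $\mathbf Z_j$ therefore satisfy $\prod_{j\ne i}\psi_j=\psi^{d-1}$ for every $i$. They have no zeros, and dividing two of these equations shows that they are all equal. By continuity they equal $\psi$. Hence $q_j$ is distributed as $(p_ce^{Y_c}/U)_c$, where $U=\sum_ap_ae^{Y_a}$.

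It remains to find the priors. The identity $Eq_{j,c}=p_c$ gives $E[e^{Y_c}/U]=1$ for each $c$. For $a\ne b$, let $U'$ be obtained from $U$ by exchanging $Y_a$ and $Y_b$. By exchangeability,

$$0=E\Big[(e^{Y_a}-e^{Y_b})\Big(\frac1U-\frac1{U'}\Big)\Big]=(p_b-p_a)\,E\,\frac{(e^{Y_a}-e^{Y_b})^2}{UU'} .$$

So $p_a=p_b$, which proves the first two claims. Ties then have probability zero, which proves the third. □

## 5 FINITE GRIDS

We return to two classes, now on the uniform grid $\{1,\dots,N\}^d$. Here the ranges are finite sets. A concept has *gaps at most $\delta$* if the range of each feature meets every open subinterval of $[0,1]$ that is longer than $\delta$.

Ordering the $N$ values of each feature turns $A$ into a union of subcubes of the unit cube. Let $D(A)$ be the volume of its symmetric difference with $A_d$, minimized over all orderings. Constants in this section depend only on $d$, and we write $F,Q$ for $F_d,Q_d$.

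### 5.1 CONVERGENCE TO THE LOGISTIC CONCEPT

**Theorem 6** *If Bayes learns a grid concept $A$ with gaps at most $\delta\le1/2$, then $D(A)\le C/\log(1/\delta)$.*

**Proof:** We may assume that $\delta$ is small. Put $M=\log(1/\delta)$, $T=M/(2\pi)$ and $\varepsilon=\delta^{1/3}$.

*Step 1: the sums are nearly logistic.* Adjoin 0 and 1 to the range of feature $i$. Given a real $s$, choose consecutive points $a\le\sigma(s)<b$ of this set. By (1), $a\le P(-W_i\le s)\le b$. Thus

$$\sup_s|P(-W_i\le s)-\sigma(s)|\le\delta .$$

Let $\psi_j(t)=E[e^{\mathrm itZ_j};\,Z_j\text{ finite}]$. The laws of $-W_i$ and of a logistic variable together put mass at most $6\delta$ outside $(-M,M]$. Integrating by parts on that interval, we get

$$\Big|\prod_{j\ne i}\psi_j(t)-\Lambda(t)\Big|\le(8+2M|t|)\,\delta .$$

*Step 2: each term is close to $Z$.* For $|t|\le T$ we have $\Lambda(t)\ge e^{-\pi|t|}\ge\delta^{1/2}$. Hence $\prod_{j\ne i}(\psi_j/\varphi)=1+O(\varepsilon)$ on $[-T,T]$, and no $\psi_j$ vanishes there. Let $\xi_j$ be the continuous logarithm of $\psi_j/\varphi$ that is real at zero. Then $\sum_{j\ne i}\xi_j=O(\varepsilon)$ for every $i$. Summing over $i$ and subtracting gives $\xi_j=O(\varepsilon)$. So $|\psi_j-\varphi|=O(\varepsilon)$ on $[-T,T]$.

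We use Selberg's approximations (Vaaler, 1985). For each bounded interval $I$ there are continuous integrable functions $g_-\le\mathbf 1_I\le g_+$ whose Fourier transforms vanish outside $[-T,T]$ and which satisfy $\int|g_\pm-\mathbf 1_I|=2\pi/T$. For $I\subseteq[-T,T]$, Fourier inversion and the boundedness of $\rho$ give

$$|P(Z_j\in I)-P(Z\in I)|=O(\varepsilon T^2+1/T)=O(1/T).$$

Taking $I=[-T,T]$ and applying Chebyshev's inequality to $Z$, we see that both variables have mass $O(1/T)$ outside that interval. Therefore

$$\sup_s|P(Z_j\le s)-F(s)|=O(1/T).\tag{6}$$

*Step 3: the prior is close to $1/2$.* Since $Z$ is nonconstant with mean zero, we can fix $K$ with $Ee^{\min(Z,K)}>1$. We have $p=E\sigma(\ell+Z_1)$ and

$$\sigma(\ell+z)\ge\frac{p\,e^{\min(z,K)}}{1+pe^K}.$$

With (6), these give $1+pe^K\ge Ee^{\min(Z,K)}-O(1/T)$. So $p$ is bounded away from 0. Exchanging the classes shows that it is also bounded away from 1. Thus $\ell$ is bounded. By (6) the left side of (2) is $O(1/T)$, and so $\ell=O(1/T)$.

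*Step 4: the concepts are close.* Write $S=\sum_jU_j$, where $U_j=Z_j+\ell/d$. The distribution function of each $U_j$ is within some $\eta=O(1/T)$ of $F$. Order the feature values so that $U_j$ is nondecreasing in $x_j\in(0,1)$. Then $|F(U_j(x_j))-x_j|\le\eta$.

Consequently, every point of $A\cap(0,1-\eta)^d$ lies in

$$H=\Big\{x\in(0,1-\eta)^d:\ \sum_jQ(x_j+\eta)\ge0\Big\}.$$

Up to a null set, $H$ is a translate of a subset of $A_d$, so its volume is at most $1/2$. It contains $A_d\cap(0,1-\eta)^d$, whose volume is at least $1/2-d\eta$. Hence $A\setminus A_d$ has volume at most $2d\eta$. The same argument for the complements bounds $A_d\setminus A$. □

When $d=2$ we have $W_1=Z_2$ and $W_2=Z_1$. Step 1 then gives (6) with error $\delta$, and the conclusion improves to $D(A)=O(\delta)$.

### 5.2 THE RATE IS OPTIMAL

With three or more features, a rapid oscillation in one feature is smoothed out by the others. The error that remains can be absorbed by the spacing of a lattice, so that Bayes still makes no mistakes.

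**Theorem 7** *Let $d\ge3$. There is $c>0$ such that, for every sufficiently small $h>0$ and every $N\ge N_0(h,d)$, the grid carries a concept $A$ that Bayes learns without ties, that has gaps at most $h$, and that satisfies $D(A)\ge c/\log(1/h)$.*

**Proof:** Put $\tau=(4/\alpha)\log(1/h)$, and let

$$\rho_1(z)=\rho(z)\big(1+\tfrac12\cos\tau z\big),\qquad \rho_j=\rho\quad(j\ge2).$$

Let $H_1=h(\mathbb Z+\frac12)$, and let $H_j=h\mathbb Z$ for $j\ge2$. The measure $m_j$ gives mass $h\rho_j(z)>0$ to each $z\in H_j$. Write $m^{(i)}$ for the convolution of the $m_j$ with $j\ne i$.

*Step 1: bounds in a strip.* The logistic law has a finite moment generating function on $(-1,1)$, and hence so does $Z$. Thus $\varphi(\zeta)$ is analytic for $\zeta=t-\mathrm i\theta$ with $|\theta|<1$, and $\varphi^{d-1}=\Lambda$ there. Since $|\sinh\pi\zeta|\ge|\sinh\pi t|$, we have, uniformly in $\theta$,

$$|\varphi(t-\mathrm i\theta)|\le C\,b(t),\qquad b(t)=|t|^{-\alpha}e^{-\alpha|t|}.$$

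The powers $b^r$ are integrable for $1\le r\le d-2$. In particular $b$ is integrable, which is where we use $d\ge3$.

Fourier inversion gives

$$e^{\theta z}\rho(z)=\frac1{2\pi}\int e^{-\mathrm itz}\varphi(t-\mathrm i\theta)\,dt .$$

As $\theta\to\pm1$ the integrand converges for $t\ne0$, because $\Lambda$ has no zeros or poles off the imaginary axis. Dominated convergence and the Riemann–Lebesgue lemma yield

$$\rho(z)=o(e^{-|z|})\quad\text{as }|z|\to\infty.\tag{7}$$

*Step 2: the lattice sums are nearly logistic.* For $|t|\le\pi/h$ and small $h$, Poisson summation gives

$$\hat m_j(\zeta)=\varphi(\zeta)+\mathbf 1_{j=1}\,\frac{\varphi(\zeta+\tau)+\varphi(\zeta-\tau)}4+O(e^{-c'/h}),\tag{8}$$

for some $c'>0$, uniformly in $\theta$. The error consists of the displayed terms translated by nonzero multiples of $2\pi/h$, with signs, and is bounded using $b$.

For $w$ in the lattice carrying $m^{(i)}$, compare the inversion formulas

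$$e^{\theta w}m^{(i)}(w)=\frac h{2\pi}\int_{-\pi/h}^{\pi/h}e^{-\mathrm itw}\prod_{j\ne i}\hat m_j(\zeta)\,dt,$$

$$e^{\theta w}\,h\sigma'(w)=\frac h{2\pi}\int_{-\infty}^{\infty}e^{-\mathrm itw}\varphi(\zeta)^{d-1}\,dt .$$

Expand the product using (8). The two integrals differ in three ways:

- The part of the second integral with $|t|>\pi/h$ is exponentially small in $1/h$.
- A term containing an error factor from (8) has at most $d-2$ other factors, each bounded by a multiple of a translate of $b$. By Hölder's inequality its integral is $O(e^{-c'/h}/h)$.
- The terms $\frac14\varphi(\zeta\pm\tau)\varphi(\zeta)^{d-2}$ contribute at most $C\int b(t\pm\tau)b(t)^{d-2}dt$. One of $|t|$ and $|t\pm\tau|$ is at least $\tau/2$, so this is $O(e^{-\alpha\tau/2})=O(h^2)$.

Let $\theta$ tend to the sign of $w$, and use $\sigma'(w)\ge e^{-|w|}/4$. We obtain $m^{(i)}(w)=h\sigma'(w)(1+O(h^2))$, uniformly in $w$. Since $|\sigma''|,|\sigma'''|\le\sigma'$, the midpoint rule turns this into

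$$m^{(i)}(w)=(1+O(h^2))\int_{w-h/2}^{w+h/2}\sigma'(s)\,ds .$$

For $z\in H_i$, the point $-z$ lies midway between two atoms of $m^{(i)}$. Summing therefore gives

$$m^{(i)}\big((-z,\infty)\big)=\sigma(z)(1+O(h^2)),\qquad m^{(i)}\big((-\infty,-z)\big)=\sigma(-z)(1+O(h^2)).\tag{9}$$

*Step 3: passing to a finite grid.* With $h$ fixed, restrict every $m_j$ to $[-R,R]$. By (7) this removes mass $o(e^{-R})$, whereas $\sigma(\pm z)\ge e^{-R}/2$ for $|z|\le R$. So we can fix $R\ge1+\log(1/h)$ for which (9) remains true for all $z\in H_i$ with $|z|\le R$.

Normalize the restricted measures, draw $z_1,\dots,z_d$ independently from them, and let $A=\{\sum_jz_j>0\}$. Normalization does not affect odds, so (9) gives $L_i=z_i+O(h^2)$. By symmetry $\ell=0$.

Now assign to each of the $N$ values of feature $j$ one of the finitely many possible numbers $z_j$. Use each number at least once, in proportions that tend to the prescribed probabilities as $N\to\infty$. For all large $N$ the proportions are within $h$ of those probabilities in total variation, and by continuity

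$$L_i=z_i+O(h^2),\qquad \ell=O(h^2).$$

Thus $S=\sum_jz_j+O(h^2)$. But $\sum_jz_j$ lies in $h(\mathbb Z+\frac12)$, so its absolute value is at least $h/2$. Hence Bayes classifies every grid point correctly and has no ties.

Consecutive values of $L_i$ differ by at most $2h$, and $\sigma'\le1/4$. The extreme values of $L_i$ lie beyond $\pm\log(1/h)$. So the gaps are at most $h$.

*Step 4: the distance from $A_d$.* Define $\chi(q)=q(1-q)\cos(\tau\sigma^{-1}(q))$, with $\chi(0)=\chi(1)=0$. This function has Lipschitz constant at most $1+\tau$, and $\chi(\sigma(z))=\sigma'(z)\cos\tau z$.

For $A_d$, the class probability given the first feature is $q^*=\sigma(Q(x_1))$. By the Riemann–Lebesgue lemma,

$$E\chi(q^*)=\int\rho(z)\sigma'(z)\cos\tau z\,dz\longrightarrow0\qquad(h\to0).$$

For $A$, note that the total mass of $m_1$ tends to 1 by (8). Replacing $q_1$ by $\sigma(z_1)$ costs $O(\tau h^2)$, and replacing the resulting Riemann sum by an integral costs $O(\tau h)$. Hence

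$$E\chi(q_1)=\int\rho(z)\sigma'(z)\cos\tau z\,\big(1+\tfrac12\cos\tau z\big)\,dz+o(1)\longrightarrow\frac14\int\rho\,\sigma'>0 .$$

Neither expectation depends on how the feature values are ordered. For any ordering, the volume of the symmetric difference is at least

$$\int_0^1|q_1-q^*|\,dx_1\ \ge\ \frac{|E\chi(q_1)-E\chi(q^*)|}{1+\tau}\ \ge\ \frac c{\log(1/h)} .\qquad\square$$

By Theorem 6 these concepts converge to $A_d$ as $h\to0$. So the logistic concept is a limit of grid concepts that Bayes learns exactly, and it is the only possible limit when the gaps tend to zero.

## 6 CONCLUSION

PEBLS and Bayes start from the same statistics but make very different demands on them. PEBLS needs the statistics only to distinguish values that behave differently. Bayes needs the combined evidence of any $d-1$ features to be logistic over the range of the remaining feature. We have shown that this requirement singles out one surface in each dimension among continuous functions without flat parts, and one labeling for each number of classes when all ranges are full. On finite grids with $d\ge3$ and gaps at most $\delta$, the greatest possible distance from that surface has order exactly $1/\log(1/\delta)$.

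Our uniqueness results use independent features and at least one full range. Apart from hyperplanes, we have not classified the learnable concepts in which every range is a proper subinterval of $[0,1]$. That case remains open.
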